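# Optimal Confidence Intervals for Federated Meta-Learning under the Majority Rule

Claude

*Autonomous unpublished manuscript*

**Summary.** When summaries from $L$ heterogeneous sites are combined, a natural target is the prevailing model, which is shared by a majority of the sites. Guo, Li, Han and Cai constructed an asymptotically valid confidence interval for this target with $L$ fixed. They showed that it matches the oracle interval when the majority is minimal and the other sites are far away in the target coordinate. We determine how short a valid interval can be in general. For normal summaries of any dimension, we construct one confidence set with finite-sample coverage under arbitrary behavior of the non-majority sites. For every list of distances between the site parameters and the prevailing model, its length is optimal up to a factor $L^{o(1)}$. We also show when the oracle length is attainable. The majority must exceed its guaranteed size by $o(\sqrt L)$, and the separation must pass an explicit threshold, whose constant is sharp in every dimension.

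*Keywords*: Majority rule; Multi-source data; Oracle property; Post-selection inference; Robust confidence intervals.

## 1. Introduction

Research networks often hold estimates of one model from many hospitals. Some hospitals differ from the rest, and the analyst does not know which. The majority rule identifies a target in this situation. Inference is harder than identification, because a site can be biased enough to spoil a pooled interval and still be too close to the majority to be detected.

Guo, Li, Han and Cai (2023) addressed this problem with a resampling method called RIFL. Their Theorem 2 gives asymptotic coverage when $L$ is fixed, every site is asymptotically normal, and the number $M$ of resamples tends to infinity before the sample size $n$ does. Their Theorem 3 gives agreement with the oracle confidence interval (CI) under two further conditions. The majority must have exactly $\lfloor L/2\rfloor+1$ members, and every other site must differ in the target by order $\sqrt{\log n+\log M}$ standard errors. These results leave open how long a valid CI must be in other situations, and whether the two conditions are needed.

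We answer both questions. Our method counts the sites in windows around a candidate value. The number in excess of what the majority must supply bounds the bias.

1. **Coverage.** For fixed $L$, no resampling is needed, only the majority sites need be asymptotically normal, and any diverging separation gives the oracle CI for a minimal majority (Theorem 1). For normal summaries, coverage holds in finite samples for all $L$ and all dimensions (Theorem 2).
2. **Optimal length.** With no separation condition and for any size of the majority, the length is at most $L^{o(1)}r^*$, where $r^*$ is an explicit function of the distances to the prevailing model. A matching lower bound holds for every list of distances (Theorem 3).
3. **Oracle property.** We give sufficient and, up to a factor $1\pm\varepsilon$ in the separation, necessary conditions for a valid CI to have the oracle length (Theorem 4). The separation may lie entirely in nuisance coordinates.

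### 1.1. Related literature

Kang et al. (2022) and Guo (2023) construct valid CIs with invalid instruments by unions, searching and sampling. Our method also inverts tests. It bounds a nuisance quantity first, as in Berger and Boos (1994), and allows for worst-case bias, as in Armstrong and Kolesár (2018).

The closest optimality results concern an unknown contamination fraction $\epsilon$. In Huber's model, Luo and Gao (2024) obtain the optimal length $(\log L)^{-1/2}+(\log(1/\epsilon))^{-1/2}$, and Diakonikolas et al. (2026) extend this to mean vectors. For exactly normal scalar outliers, Wang, Chai and Gao (2026) obtain $L^{-1/4}+\{\epsilon/\log(e+L\epsilon^2)\}^{1/2}$. These rates are worst-case over the positions of the outliers and never reach $L^{-1/2}$. Our bound depends on the distances and covers the whole range down to the oracle length. It does not resolve the logarithmic factors found in those papers.

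We borrow several tools. These are Gaussian data splitting (Rasines and Young, 2023), spectral certification of a subset mean (Diakonikolas et al., 2016; Steinhardt et al., 2018), and Bessel ratio bounds (Amos, 1974). The lower bounds use Chebyshev moment matching (Wu and Yang, 2019) and the way Luo and Gao (2024) hide a shift in contamination.

### 1.2. Paper organization and notations

Section 2 gives the model, Section 3 the method and Section 4 the theory. Section 5 evaluates the results in low and high dimensions, and Section 6 discusses their limits. Proofs are in the appendices.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_a$ for the upper $a$ quantile. We fix $\alpha\in(0,1/2)$ and put $z=z_{\alpha/2}$. The length $|\mathrm{CI}|$ is Lebesgue measure; as with RIFL, a CI need not be connected. TV is total variation distance, and $\chi_D^2(\lambda)$ is a noncentral chi-square variable. The constants $c,C>0$ may change from line to line.

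## 2. Formulation and Statistical Inference Challenges

### 2.1. Model assumptions

There are $L$ independent sites. Site $i$ has parameter $\theta_i=(\beta_i,\eta_i)\in\mathbb R\times\mathbb R^D$, and $d=D+1$. An integer $h>L/2$ is given. The majority rule is the case $h=\lfloor L/2\rfloor+1$.

**Assumption 1.** There is $\theta^*=(\beta^*,\eta^*)$ such that $V=\{i:\theta_i=\theta^*\}$ has at least $h$ elements.

**Assumption 2.** Each site $i\in V$ reports independent $X_i\sim N(\beta_i,\sigma_i^2)$ and $W_i\sim N(\eta_i,I_D)$. The numbers $\sigma_1,\ldots,\sigma_L>0$ are known. The other sites' reports have arbitrary laws.

A *normal configuration* is one in which all sites have these normal laws and $c_0\le\sigma_i\le1$, for a fixed $c_0>0$. Normal estimators with proportional covariance matrices and a linear target take this form after a linear change of coordinates and the addition of noise to $W_i$. We take $d\ge2$; if $d=1$, append a coordinate of pure noise. Put

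$$v=|V|,\qquad s=v-h,\qquad k=L-v,\qquad m=h-k\ge1,\qquad \Delta_i=\|\theta_i-\theta^*\|.$$

With $I_V=\sum_{i\in V}\sigma_i^{-2}$ and $\widehat\beta=I_V^{-1}\sum_{i\in V}X_i/\sigma_i^2$, the oracle interval is $\mathrm{CI}_{\rm ora}=[\widehat\beta\pm zI_V^{-1/2}]$.

In lower bounds we take all $\sigma_i=1$. Let $\mathcal P(\delta)$ contain the laws with at least $h$ sites distributed as $N(\theta^*,I_d)$ and each remaining site within TV distance $\delta$ of some $N(\theta_i,I_d)$. A possibly randomized CI is *$\delta$-valid* if

$$\liminf_{L\to\infty}\ \inf_{\mathcal P(\delta)}\mathbf P(\beta^*\in\mathrm{CI})\ge1-\alpha .$$

We mainly use $\delta=1/\log L$, for which every site is asymptotically normal.

### 2.2. Surplus, leakage and rivals

There are three obstacles to a short CI. The first is the *surplus* $s$: a valid procedure must allow $s$ of the agreeing sites to be biased.

The second is *leakage*: other sites can fall among the majority and act as further surplus. Let $\xi\sim N(0,I_d)$, let $U$ be uniform on the unit sphere of $\mathbb R^d$, and define

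$$p(\rho)=\mathbf P(\|\xi\|\le\rho),\qquad \Lambda_\Delta(\rho)=e^{-\Delta^2/2}\,\mathbf Ee^{\rho\Delta U_1}.$$

Thus $\Lambda_\Delta$ is the likelihood ratio of $\|\xi+\Delta U\|$ against $\|\xi\|$. A smaller window reduces leakage but keeps fewer majority sites. The best balance is

$$r^*=\min_{0<\rho\le\sqrt d}r(\rho),\qquad r(\rho)=\frac1{\sqrt{Lp(\rho)}}+\frac1L\Big\{s+\sum_{i\notin V}\Lambda_{\Delta_i}(\rho)\Big\}.\tag{1}$$

The third obstacle is a *rival*: the other sites may form a cluster only $m$ sites short of size $h$.

Leakage and rivals lead to two separation levels. Let $w>0$ solve $d\{w^2-w+\log(1+w)\}=\log L$, and put

$$\Delta_{\rm leak}=\sqrt{dw(1+w)},\qquad \Delta_{\rm riv}=\sqrt{2\log\frac Lm}+\sqrt{2\log_+\frac L{m^2}},\qquad \Delta^*=\max(\Delta_{\rm leak},\Delta_{\rm riv}).\tag{2}$$

## 3. Inference by Counting

### 3.1. The basic interval

Let $Z_i(b)=(X_i-b)/\sigma_i$ and $S(b)=\{i:|Z_i(b)|\le t\}$. Define $\mathrm{CI}_0$ as the set of $b$ with $|S(b)|\ge h$ and

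$$\Big|\sum_{i\in S(b)}\frac{Z_i(b)}{\sigma_i}\Big|\le z\Big(\sum_{i\in S(b)}\sigma_i^{-2}\Big)^{1/2}+t\,(|S(b)|-h)\max_{i\in S(b)}\sigma_i^{-1}.\tag{3}$$

The last term pays for the sites in the window that might lie outside $V$.

### 3.2. The general interval

For large $L$ we use the nuisance coordinates and windows of many radii. Fix an integer $t\ge3$ and $\nu\in(0,1)$. Put $\kappa=\sqrt t$ and $J=\lceil\log L\rceil$.

**Step 1: splitting.** Draw independent $\zeta_i\sim N(0,I_D)$. With $a_t=(1+1/t)^{-1/2}$, set

$$A_i=a_t(W_i-\zeta_i/\kappa),\qquad B_i=a_t(W_i+\kappa\zeta_i),\qquad \mu_i=a_t\eta_i,\qquad \mu^*=a_t\eta^*.$$

At a normal site, $A_i\sim N(\mu_i,I)$ and $B_i\sim N(\mu_i,\kappa^2I)$ are independent.

**Step 2: locating centers.** Let $\Gamma=4L+4\sqrt{DL}$. Call a set $S$ of $h$ sites *regular* if

$$\Big|\big\|\textstyle\sum_{i\in S}x_iB_i\big\|^2-\kappa^2D\Big|\le\kappa^2\Gamma$$

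for every unit vector $x\in\mathbb R^S$ with sum zero. Using only the $B_i$, choose a maximal family of regular sets whose pairwise intersections have size at most $L/6$. It has at most two members, since $3h-L/2>L$. The averages $\widehat c=\bar B_S$ over its members are the *centers*.

- If $D\le L$, let $\mathcal K(\widehat c)$ be the ball of radius $15\kappa$ about $\widehat c$, and let $\lambda_0=0$.
- If $D>L$, let $\mathcal K(\widehat c)=\{\widehat c\}$ and $\lambda_0=\kappa^2(D/h+320\sqrt{D/L})$.

**Step 3: counting and testing.** Let $\mathcal R$ contain the positive numbers $\sqrt d+j$ with $j$ an integer in $[-J,t]$. Let $w_R$ equal one up to $R^2$, zero from $(R+1)^2$ on, and be linear in between. Define

$$T_i(c)=\|A_i-c\|^2-\lambda_0,\qquad g_i=w_R(T_i(c))\,\mathbf 1\{|Z_i(b)|\le t\},$$

$$\pi_0=1-2\Phi(-t),\qquad \bar w_R=\mathbf E\,w_R\big(\chi_D^2(\lambda_0)-\lambda_0\big),\qquad q_R=\pi_0\bar w_R .$$

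For the largest radius $R^\circ=\sqrt d+t$, use $(\alpha_R,\nu_R)=(\alpha,\nu)$. For the others use $\alpha_R=\nu_R=\nu/(2|\mathcal R|)$. The pair $(b,c)$ passes if, for all $R\in\mathcal R$,

$$e_R:=\sum_i g_i-hq_R+\sqrt{hq_R(1-q_R)/\nu_R}\ge0,\tag{4}$$

$$\Big|\sum_i\frac{g_iZ_i(b)}{\sigma_i}\Big|\le z_{\alpha_R/2}\Big(\sum_i\frac{g_i^2}{\sigma_i^2}\Big)^{1/2}+\frac{t\,e_R}{\min_i\sigma_i}.\tag{5}$$

**Step 4: screening rivals.** If there are two distinct centers, let $u$ be a unit vector along their difference. Let $H(\widehat c)$ be the half-line of values $\langle u,x\rangle$, where $x$ is at least as close to $\widehat c$ as to the other center. Otherwise fix any unit vector $u$ and let $H(\widehat c)=\mathbb R$. The pair $(b,\widehat c)$ passes if some $y\in H(\widehat c)$ satisfies, for all $\tau=1,\ldots,J$,

$$\#\{i:Z_i(b)^2+(\langle u,A_i\rangle-y)^2\le\tau^2\}\ge h(1-e^{-\tau^2/2})-\sqrt{hJe^{-\tau^2/2}/\nu}.\tag{6}$$

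Finally, $b\in\mathrm{CI}$ if there are a center $\widehat c$ and a point $c\in\mathcal K(\widehat c)$ such that $(b,c)$ passes Step 3 and $(b,\widehat c)$ passes Step 4.

### 3.3. Tuning parameter selection

Theorem 2 holds for all $t$ and $\nu$. For results with $L\to\infty$, we take $t\to\infty$, $t\le\log\log L$ and $\nu=1/t$. The procedure uses neither $s$ nor the distances.

## 4. Theoretical Justification

The first theorem concerns the setting of Guo et al. (2023). Here $L$ is fixed, $n\to\infty$, and $\beta_i$ is any scalar functional of a model of any dimension. Their condition on a site is

$$(X_i-\beta_i)/\sigma_i\overset d\to N(0,1),\qquad \widehat\sigma_i/\sigma_i\overset p\to1.\tag{7}$$

All parameters may vary with $n$.

**Theorem 1.** *Under Assumption 1, compute $\mathrm{CI}_0$ and $\mathrm{CI}_{\rm ora}$ with $\widehat\sigma_i$, and let $t=t_n\to\infty$ at any rate.*

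*(a) If the sites in $V$ satisfy (7), then $\liminf_n\mathbf P(\beta^*\in\mathrm{CI}_0)\ge1-\alpha$.*

*(b) If all sites satisfy (7), $s=0$, and $|\beta_j-\beta^*|\ge3t(\sigma_i+\sigma_j)$ for all $i\in V$ and $j\notin V$, then $\mathbf P(\mathrm{CI}_0=\mathrm{CI}_{\rm ora})\to1$.*

**Theorem 2.** *Under Assumptions 1 and 2, for every $L$ and $d$,*

$$\mathbf P(\beta^*\in\mathrm{CI})\ge1-\alpha-3\nu-3e^{-L/2}.$$

In particular, our CI is $\delta$-valid for every $\delta$. From now on $L\to\infty$, and $d=d_L$ and $h=h_L$ are arbitrary sequences. The next theorem is the main result.

**Theorem 3.** *Fix $\varepsilon>0$.*

*(a) Uniformly over all normal configurations, $\mathbf P(|\mathrm{CI}|\le L^{\varepsilon}r^*)\to1$.*

*(b) Let $\mathrm{CI}'$ be $(1/\log L)$-valid. For all large $L$ and every list of $L$ distances with at least $h$ zeros, some normal configuration has these distances, in some order, and satisfies*

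$$\mathbf P(|\mathrm{CI}'|\ge L^{-\varepsilon}r^*)\ge1/4 .$$

To study the oracle property, let $\mathcal G(s,\Delta)$ contain the normal configurations with surplus $s$ and $\min_{i\notin V}\Delta_i\ge\Delta$. A CI has *oracle length* if its diameter is at most $(1+o_P(1))|\mathrm{CI}_{\rm ora}|$ uniformly over this class.

**Theorem 4.** *Suppose $h\le(1-c_0)L$, and fix $\varepsilon\in(0,1)$.*

*(a) If $st=o(\sqrt L)$ and $\Delta\ge(1+\varepsilon)\Delta^*$, then uniformly over $\mathcal G(s,\Delta)$,*

$$\sup_{b\in\mathrm{CI}}I_V^{1/2}|b-\widehat\beta|\le z+o_P(1).$$

*(b) If $s\ne o(\sqrt L)$, or if $\Delta\le(1-\varepsilon)\Delta^*$, then no $(1/\log L)$-valid CI has oracle length.*

Since $t$ may diverge arbitrarily slowly, part (a) covers every sequence $s=o(\sqrt L)$. The last theorem shows that assuming exact normality of all sites can lower the threshold by at most a constant factor.

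**Theorem 5.** *Suppose $h\le(1-c_0)L$. There is an absolute constant $c_1>0$ such that no $0$-valid CI has oracle length in any of the following cases:*

*(a) $s\neq o(\sqrt L)$;*

*(b) $\Delta\le c_1\Delta^*$;*

*(c) $m=L^{o(1)}$ and $\Delta\le(1-\varepsilon)\sqrt{8\log L}$ for a fixed $\varepsilon\in(0,1)$.*

## 5. Applications in Low and High Dimensions

### 5.1. Low-dimensional models

If $d=o(\log L)$, Lemma 2 below gives

$$r^*=L^{o(1)}\Big[L^{-1/2}+L^{-1}\Big(s+\sum_{i\notin V}e^{-\Delta_i^2/2}\Big)\Big].$$

Under the majority rule, $m\in\{s+1,s+2\}$. If $s+1=L^{\gamma+o(1)}$ with $0\le\gamma<1/2$, then

$$\Delta^*\sim\big(\sqrt{2-2\gamma}+\sqrt{2-4\gamma}\big)\sqrt{\log L}.$$

For $\gamma>0$ the constant is below $\sqrt8$. Just above this threshold, two normal laws at distance $\Delta$ overlap by $2\Phi(-\Delta/2)\gg1/L$. The oracle length is therefore attained where exact recovery of $V$ is impossible.

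For the minimal majority considered by Guo et al. (2023), and any $d\le18\log L$, we have $\Delta^*\sim\sqrt{8\log L}$. By Theorem 5(c), this constant is sharp even when all sites are known to be exactly normal.

### 5.2. High-dimensional models

If $d/\log L\to\infty$, then $\Delta^*\sim(2d\log L)^{1/4}$. Suppose that the $k\asymp L$ non-majority sites all have $\Delta_i^4=2ad\log L$, where $0<a\le1$. At $\rho^2=d-x\sqrt{2d\log L}$, chi-square moderate deviations and an expansion of (8) give

$$p(\rho)=L^{-x^2/2+o(1)},\qquad \Lambda_{\Delta_i}(\rho)=L^{-x\sqrt a-a/2+o(1)}.$$

The corresponding terms of (1) balance at $x=\sqrt{2+2a}-2\sqrt a$. Hence

$$r^*=L^{o(1)}\big(s/L+L^{-f(a)}\big),\qquad f(a)=\sqrt{2a(1+a)}-\tfrac32a .$$

The exponent increases from $0$ to $f(1)=1/2$. For $a<1$ it exceeds the exponent $a/2$ given by a window that keeps a constant fraction of the majority. The best window thus discards almost all valid sites.

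## 6. Conclusion and Discussion

The quantity $r^*$ determines the optimal length up to $L^{o(1)}$ for every list of distances. The oracle length requires both a surplus of $o(\sqrt L)$ and a separation of $\Delta^*$.

The results have three limits. The theory for growing $L$ uses Assumption 2. The general construction searches over subsets and centers, and we make no claim of computational efficiency or of good performance at small $L$. Finally, Theorem 3(b) concerns procedures that tolerate vanishing departures from normality outside the majority. Exact normality permits shorter CIs for a large surplus (Wang et al., 2026). In that model we have determined the oracle threshold only up to a constant, except in the case of Theorem 5(c).

## A. Auxiliary Results

Write $\ell=\log L$ and $\bar\Delta^2=\ell+\sqrt{d\ell}$. Since $w^2/2\le w^2-w+\log(1+w)\le w^2$,

$$\bar\Delta^2\le\Delta_{\rm leak}^2\le2\ell+\sqrt{2d\ell},\qquad \Delta^*\asymp\bar\Delta .$$

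We often use Anderson's inequality: shifting a centered normal vector cannot increase the probability of a symmetric convex set.

**Lemma 1.** *With probability at least $1-3e^{-L/2}$ a center exists, and the center $\widehat c^*$ closest to $\mu^*$ satisfies $\|\widehat c^*-\mu^*\|\le15\kappa$ if $D\le L$, and $\|\widehat c^*-\mu^*\|^2\le\lambda_0$ if $D>L$.*

*In a normal configuration with $D>L$, with probability at least $1-e^{-L/2}$, every center has squared distance at least $\lambda_0-\epsilon_0$ from the affine hull of the $\mu_i$, where $\epsilon_0=330\kappa^2\sqrt{D/L}$.*

*Proof.* Let $\Xi$ be a standard normal matrix with $N$ rows and at most $L$ columns. Then $\sqrt N-2\sqrt L\le\|\Xi x\|\le\sqrt N+2\sqrt L$ for all unit $x$, each side failing with probability at most $e^{-L/2}$ (Davidson and Szarek, 2001).

Apply this to the noise of a fixed $S_0\subset V$ of size $h$. Then $S_0$ is regular, so it meets a chosen set $S$ in a set $G$ with $|G|>L/6$. Put $f=|G|/h$, $x=\bar B_G-\mu^*$ and $x'=\bar B_S-\bar B_G$. Then

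$$\|x\|^2\in\kappa^2[D\pm\Gamma]/|G|,\qquad \|x'\|^2\in\kappa^2(1-f)[D\pm\Gamma]/|G| .$$

Both norms are at most $\kappa\sqrt{54\max(1,D/L)}$, which settles $D\le L$.

For $D>L$, let $y=x'+(1-f)x=h^{-1}\sum_{S\setminus G}(B_i-\mu^*)$. It lies in the span of $\{B_i-\mu^*:i\notin S_0\}$, which is independent of the noise in $S_0$. The upper matrix bound on this span gives

$$2|\langle x,y\rangle|\le6\sqrt6\,\kappa\|y\|\le221\kappa^2\sqrt{D/L}.$$

Therefore

$$\|x+x'\|^2=\|x'\|^2+(2f-1)\|x\|^2+2\langle x,y\rangle\le\kappa^2\big(D/h+12\Gamma/L+221\sqrt{D/L}\big)\le\lambda_0 .$$

For the last claim, apply the lower matrix bound to the noise of all sites, projected orthogonally to the affine hull. At least $D-L$ dimensions remain. The squared distance is thus at least $\kappa^2(D-4\sqrt{DL})/h\ge\lambda_0-\epsilon_0$. ∎

**Lemma 2.** *The function $\Lambda_\Delta(\rho)$ increases in $\rho$. For $\rho\le\sqrt d$ it decreases in $\Delta$ from the value one. On the region $\Delta\le C\bar\Delta$, $\rho\ge0$, $|\rho-\sqrt d|\le C\sqrt\ell$,*

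$$\log\Lambda_\Delta(\rho)=-\frac{\Delta^2}2+dw-\frac d2\log(1+w)+O(\log\ell),\qquad w(1+w)=\frac{\rho^2\Delta^2}{d^2},\tag{8}$$

$$|\partial_\rho\log\Lambda|=O(\sqrt\ell),\qquad |\partial_\Delta\log\Lambda|=O(\ell/\bar\Delta).\tag{9}$$

*For fixed $a$, the value $\Lambda_{a\Delta_{\rm leak}}(\sqrt d)$ is at most $L^{-a^2/2+o(1)}$ if $a\ge1$, and at least this if $a\le1$.*

*Proof.* Let

$$F(y)=\mathbf Ee^{yU_1}=\sum_{j\ge0}\frac{(y^2/4)^j}{j!\,(d/2)_j},\qquad \psi=F'/F,$$

where $(\cdot)_j$ is the rising factorial. The function $\psi$ increases, since $\log F$ is convex. The function $\psi(y)/y$ is an average of $1/(d+2j)$ with weights that move to larger $j$ as $y$ grows, so it decreases. The equation $F''+(d-1)F'/y=F$ now gives

$$0\le\psi^2+d\psi/y-1\le\psi/y .$$

Let $\psi_0$ be the positive root of $x^2+dx/y-1$. It follows that

$$0\le\psi-\psi_0\le(d^2+4y^2)^{-1/2},\qquad \frac yd\Big(1-\frac{y^2}{d^2}\Big)\le\psi\le\min\Big(1,\frac yd\Big).$$

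Integrating the first bound, with $y^2=d^2w(1+w)$, proves (8). The two derivatives of $\log\Lambda$ are $\Delta\psi(\rho\Delta)$ and $-\Delta+\rho\psi(\rho\Delta)$, which gives the monotonicity claims. If $d\le\ell$, both are $O(\sqrt\ell)$. If $d>\ell$, they are $O(\Delta^2/\sqrt d)$ and $O(\Delta\sqrt{\ell/d}+\Delta^3/d)$. This proves (9).

At $\rho=\sqrt d$, the main term of (8) is $-I(\Delta^2)$, where $I(dw(1+w))=\frac d2\{w^2-w+\log(1+w)\}$. Its derivative is $I'=w/(2+2w)$, so $I$ is convex. Since $I(0)=0$ and $I(\Delta_{\rm leak}^2)=\ell/2$, the last claim follows. ∎

**Lemma 3.** *Condition on the $B_i$, and fix $R$ and $\widehat c$. Let $f_i$ be a random function on an interval, depending only on site $i$, whose supremum norm and total variation are at most $F_i$. Then*

$$\mathbf E\sup_{b,\ c\in\mathcal K(\widehat c)}\Big|\sum_i\{w_R(T_i(c))f_i(b)-\mathbf E\,w_R(T_i(c))f_i(b)\}\Big|\le Ct\Big(\sum_i\mathbf EF_i^2\Big)^{1/2}.$$

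*The same bound holds without the factor $w_R$.*

*Proof.* Symmetrize with standard normal multipliers $\gamma_i$ and condition on the data. The sum $\sum_i\{f_i(b)-f_i(b')\}^2$ is at most the $F_i$-weighted sum of the variations on $[b,b']$. So the curve $(f_i(b))_i$ has covering number $O(\epsilon^{-2})$ at radius $\epsilon\|F\|$. Dudley's entropy bound gives $\mathbf E\sup_b|\sum\gamma_if_i(b)|\le C\|F\|$. This settles $D>L$, where $c$ is fixed.

For $D\le L$, let $a_i=2(A_i-\widehat c)/(2R+1)$ if $\|A_i-\widehat c\|\le R+1+15\kappa$, and $a_i=0$ otherwise. Then $\|a_i\|\le32\kappa$ and

$$|w_R(T_i(c))-w_R(T_i(c'))|\le|\langle a_i,c-c'\rangle|+\big|\|c-\widehat c\|^2-\|c'-\widehat c\|^2\big| .$$

By the Sudakov–Fernique comparison, it suffices to bound three independent Gaussian processes:

$$\textstyle\sum\gamma_if_i(b),\qquad \langle\sum\gamma_i'F_ia_i,\,c-\widehat c\rangle,\qquad \gamma''\|F\|\,\|c-\widehat c\|^2 .$$

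Each has expected absolute supremum $O(\kappa^2\|F\|)$. ∎

## B. Proofs

### B.1. Proof of Theorem 1

With probability tending to one, $V\subset S(\beta^*)$. Then at most $|S(\beta^*)|-h$ members of $S(\beta^*)$ lie outside $V$. So $\beta^*\in\mathrm{CI}_{\rm ora}$ implies (3) at $b=\beta^*$. By (7), $\mathrm{CI}_{\rm ora}$ has limiting coverage $1-\alpha$, which proves (a).

In (b), with probability tending to one no $S(b)$ meets both $V$ and $V^c$. Since $k<h=v$, the condition $|S(b)|\ge h$ then forces $S(b)=V$, and (3) says that $b\in\mathrm{CI}_{\rm ora}$. Conversely, $I_V^{-1/2}\le\widehat\sigma_i$ for $i\in V$, so $\max_{i\in V}\sup_{b\in\mathrm{CI}_{\rm ora}}|Z_i(b)|=O_P(1)$. Hence $S(b)=V$ throughout $\mathrm{CI}_{\rm ora}$ with probability tending to one. ∎

### B.2. Proof of Theorem 2

Condition on the $B_i$, on the first event of Lemma 1. They are independent of $(X_i,A_i)_{i\in V}$. Take $b=\beta^*$ and the center $\widehat c^*$. Take $c=\mu^*$ if $D\le L$ and $c=\widehat c^*$ otherwise, so that $\|c-\mu^*\|^2\le\lambda_0$.

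The sum $\sum_Vg_i$ stochastically dominates a sum of $h$ independent $[0,1]$-valued variables with mean $q_R$. By Chebyshev's inequality, $\sum_{V^c}g_i\le e_R$ except with probability $\nu_R$.

Now condition also on the $A_i$ and on $V'=\{i\in V:|Z_i(\beta^*)|\le t\}$. Then $(Z_i)_{i\in V'}$ is standard normal, conditioned on a centered cube. Šidák's (1967) inequality says that such conditioning cannot decrease the probability of a centered slab. So $|\sum_Vg_iZ_i/\sigma_i|$ exceeds the first term on the right of (5) with probability at most $\alpha_R$. The sites outside $V$ contribute at most the second term. Step 3 therefore fails with probability at most $\alpha+2\nu$.

In Step 4 take $y=\langle u,\mu^*\rangle\in H(\widehat c^*)$. Each count dominates $\mathrm{Bin}(h,1-e^{-\tau^2/2})$. Chebyshev's inequality and a union bound give failure probability at most $\nu$. ∎

### B.3. Proof of Theorem 3(a)

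We argue along an arbitrary sequence of configurations and pass to subsequences freely. By (4) at $R^\circ$, each $b\in\mathrm{CI}$ is within $t$ of at least $L/3$ of the $X_i$. Hence $|\mathrm{CI}|\le6t$, and we may assume $r^*\le L^{-\varepsilon/2}$.

Condition on the $B_i$, on the events of Lemma 1, and fix a center $\widehat c$. If $D>L$, let $\widehat c^{\parallel}$ be its projection on the affine hull of the $\mu_i$. If $D\le L$, let $\widehat c^\parallel=\widehat c$ and $\epsilon_0=0$. In both cases

$$\|\mu_i-\widehat c\|^2=\|\mu_i-\widehat c^\parallel\|^2+\lambda^\perp,\qquad \lambda^\perp\ge\lambda_0-\epsilon_0 .\tag{10}$$

For $\lambda\ge\lambda_0-\epsilon_0$ there is a coupling under which, except with probability $L^{-5}$,

$$\Big|\{\chi^2_D(\lambda)-\lambda_0\}_+^{1/2}-\{\chi^2_D((\lambda-\lambda_0)_+)\}^{1/2}\Big|\le1 .\tag{11}$$

This is trivial for $D\le L$. For $D>L$, write $\chi_D^2(\lambda)=\|\xi\|^2+2\sqrt\lambda\,\xi_1+\lambda$ with $\xi\sim N(0,I_D)$. The two quantities in braces differ by at most $2\sqrt{\lambda_0}|\xi_1|+\epsilon_0$. With the required probability this is $o(\sqrt D)$, while the second quantity is at least $D/2$.

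**Step 1: choice of radius.** If $d/\ell\to0$, take $\rho=\sqrt d$. Lemma 2 gives $\Lambda_\Delta(\sqrt d)\le L^{-3}$ for $\Delta\ge4\bar\Delta$, and (9) then gives $r(\rho)\le L^{o(1)}r^*$. Otherwise we may assume $d\ge c\ell$, and we take $\rho$ to minimize (1). Write $r=r(\rho)$ and $p=p(\rho)\ge1/L$. We claim that

$$p(\rho+a)\le L^{o(1)}p\qquad\text{for }0\le a=O(t).\tag{12}$$

This is clear for $\rho=\sqrt d$. Otherwise define $x_1$ by $p(x_1)=1/L$. The bound $p(x)\le(ex^2/d)^{d/2}$ and normal concentration give $x_1\ge\max(c\sqrt d,\sqrt d-C\sqrt\ell)$. For $x\ge x_1-a$, the density of $\|\xi\|$ thus has logarithmic derivative $(d-1)/x-x\le C\sqrt\ell$. So $p(\rho+a)\le1/L+e^{Ca\sqrt\ell}p$, which proves (12).

Below, $\tilde r$ denotes quantities of the form $L^{o(1)}r$, which may change from line to line.

**Step 2: leakage.** Call site $i$ *near* $(b,\widehat c)$ if

$$|\beta_i-b|\le2t\quad\text{and}\quad\|\mu_i-\widehat c\|^2\le\lambda_0+\bar\Delta^2/t^2 .$$

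At radius $R^\circ$, a site that is not near has $\mathbf Eg_i=o(1)$ uniformly. This follows from Chebyshev's inequality, since $\bar\Delta^2/t^2\gg t\sqrt d+t^2$. By Lemma 3 and (4), with probability tending to one every accepted $b$ has at least $h-o(L)$ near sites. By (10), each of them has $(\beta_i,\mu_i)$ within $O(\bar\Delta/t)$ of $(b,\widehat c^\parallel)$.

Suppose that $(\beta_i,\mu_i)$ is at distance at least $a_t\Delta-O(\bar\Delta/t)$ from $(b,\widehat c^\parallel)$, and that $R\le\rho+t+2$. We claim that

$$\mathbf P\{g_i>0\text{ for some }c\in\mathcal K(\widehat c)\text{ and some }b'\in[b\pm1]\}\le L^{o(1)}p\,\{\Lambda_\Delta(\rho)+L^{-3}\}.\tag{13}$$

Indeed, by (10), (11) and Anderson's inequality, the left side is at most

$$\mathbf P(\|\xi+\Delta'U\|\le\rho+Ct)+L^{-5}\le p(\rho+Ct)\Lambda_{\Delta'}(\rho+Ct)+L^{-5},$$

where $\xi\sim N(0,I_d)$ and $\Delta'=\{\min(\Delta,4\bar\Delta)-O(\bar\Delta/t)\}_+$. Now apply (9) and (12).

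Say that an accepted $b$ has *type I* if the sites in $V$ are near, and put $\mathcal C=V$. Otherwise it has *type II*, and $\mathcal C=V^c$. In both cases $L/3\le|\mathcal C|\le h+Lr$ and

$$\sum_{i\notin\mathcal C}\mathbf Eg_i\le Lp\,\tilde r .\tag{14}$$

For type I, use (13) with $\Delta=\Delta_i$. For type II, at least $L/3$ sites of $V^c$ are near, so one of them, $j$, has $\Lambda_{\Delta_j}(\rho)\le3r$. Use (13) with $\Delta=\Delta_j$ for every $i\in V$.

**Step 3: consequences of the tests.** Take $R\in\mathcal R\cap[\rho+1,\rho+2]$ and write $\bar w=\bar w_R$. By (11), $\bar w\ge p/2$.

Let $E_i$ be the event that $w_R(T_i(c))>0$ for some $c\in\mathcal K(\widehat c)$. By (11), (12) and Anderson's inequality, $\mathbf P(E_i)\le L^{o(1)}p$. Apply Lemma 3 with $F_i=Ct\mathbf 1_{E_i}$. With probability tending to one, $\sum g_i$ and $\sum g_iZ_i/\sigma_i$ are uniformly within $L^{o(1)}\sqrt{Lp}\le L\bar w\tilde r$ of their means.

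These means are $\bar w\sum\omega_i\pi_i(b)$ and $\bar w\sum\omega_iM_i(b)$, where

$$\omega_i=\frac{\mathbf Ew_R(T_i(c))}{\bar w},\qquad \pi_i(b)=\mathbf P(|Z_i(b)|\le t),\qquad M_i(b)=\frac{\mathbf E[Z_i(b);\,|Z_i(b)|\le t]}{\sigma_i}.$$

We have $\pi_i\le\pi_0$ and $|M_i|\le Ct\pi_i$. If $D\le L$, then $\omega_i\le1$. If $D>L$, we use the identity

$$\partial_\lambda\mathbf Ef(\chi^2_D(\lambda))=\mathbf Ef'(\chi^2_{D+2}(\lambda)),\tag{15}$$

which follows from the Poisson mixture representation. With (10) it gives $\omega_i\le1+L^{o(1)}\epsilon_0/\sqrt D\le1+\tilde r$.

Together with (14), these bounds give $e_R\le L\bar w\tilde r$. Condition (4) gives $\sum_{\mathcal C}\omega_i\pi_i(b)\ge|\mathcal C|\pi_0-L\tilde r$, and hence

$$\sum_{\mathcal C}|1-\omega_i|+\sum_{\mathcal C}\{\pi_0-\pi_i(b)\}\le L\tilde r .\tag{16}$$

Condition (5) then gives

$$\Big|\sum_{\mathcal C}M_i(b)\Big|\le L\tilde r .\tag{17}$$

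**Step 4: length.** Put $y=(\beta_i-b)/\sigma_i$. Integration by parts gives

$$\sigma_i^2M_i'(b)=-\pi_i(b)+t\{\phi(t-y)+\phi(t+y)\}.$$

Mills' inequality $\phi(x)\le(1+x_+)\Phi(-x)$ then yields

$$|\sigma_i^2M_i'(b)+1|\le Ct^2\{1-\pi_i(b)\}.\tag{18}$$

Let $b<b'$ be accepted with the same center and type. On $[b,b']$, unimodality gives $1-\pi_i\le\{1-\pi_i(b)\}+\{1-\pi_i(b')\}$. By (16), $\sum_{\mathcal C}(1-\pi_i)=o(L/t^2)$ there. So $\sum_{\mathcal C}M_i'\le-L/4$ on $[b,b']$, and (17) gives $b'-b\le\tilde r$.

There are at most two centers and two types. Thus $\mathrm{CI}$ is covered by four intervals of length $L^{o(1)}r^*$. ∎

### B.4. Proof of Theorem 3(b)

We use the following reduction. Let $P$ be a mixture of configurations. Suppose that, uniformly in $b\in[0,B]$, it is within $o(1)$ in TV of a mixture of laws in $\mathcal P(\delta)$ with target $b$. By Fubini's theorem, a $\delta$-valid CI has $\mathbf E_P|\mathrm{CI}'\cap[0,B]|\ge(1-\alpha-o(1))B$. Hence, for large $L$,

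$$P(|\mathrm{CI}'|\ge B/4)\ge1/4,\tag{19}$$

and the same holds for some component of $P$.

Let $P$ have $\theta^*=0$ and $\theta_i=\Delta_iU^{(i)}$, with independent uniform directions, followed by a uniform permutation of the sites. Write $Y_i=(X_i,W_i)$. Put $r=r^*/3$ and $a=\varepsilon/3$. If $r\le L^{-1/2+a}$, shift the first coordinate of all sites by $b\le B=L^{-1/2}/\ell$ and apply (19). Assume now that $r>L^{-1/2+a}$.

**Step 1: leakage acts as surplus.** Choose $\rho<\sqrt d$ with $p=p(\rho)=1/(Lr^2)$. By (1), $s+\sum_{V^c}\Lambda_{\Delta_i}(\rho)\ge2Lr$. If $s\ge Lr$, go to Step 2.

Otherwise choose $0\le\epsilon_i\le L^{-a}\Lambda_{\Delta_i}(\rho)$ with $\sum_{V^c}\epsilon_i=L^{1-a}r$. Given $Y_i$, mark site $i\notin V$ with probability

$$\epsilon_i\mathbf 1\{\|Y_i\|>\rho\}/\Lambda_{\Delta_i}(\|Y_i\|).$$

By rotation invariance, it is marked with probability $\epsilon_i(1-p)$ whatever its direction. Averaged over directions, a marked site has law $N(0,I)$ conditioned on $\|y\|>\rho$. Given its direction, an unmarked site is within $\epsilon_i\le L^{-a}$ of $N(\theta_i,I)$ in TV.

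Replace the $N$ marked observations by unconditioned $N(0,I)$ vectors. Given the marks, the permuted data are generated in the same way, before and after the replacement, from the number of these $v+N$ points that lie in the ball. This number is $\mathrm{Bin}(v,p)$ before and $\mathrm{Bin}(v+N,p)$ after. Adding one trial changes a binomial law by $p$ times its largest atom, which is at most $C\sqrt{p/v}$. The total change in TV is therefore at most $C\sqrt{p/v}\,\mathbf EN=O(L^{-a})$. Also, $N\ge L^{1-a}r/2$ with probability tending to one.

**Step 2: surplus hides a shift.** We now have at least $h+s_1$ standard normal sites, where $s_1=L^{1-a}r/2\to\infty$. Put $\epsilon=s_1/(2L)$ and $B=\epsilon/\ell^2$. For $b\in[0,B]$, let $f_b$ be the standard normal density shifted by $b$ in the first coordinate.

We have $(1-\epsilon)f_b\le f_0$ on $\{y_1\le\ell^2\}$. Let $Q$ have density proportional to $\{f_0-(1-\epsilon)f_b\}_+$. Then $(1-\epsilon)f_b+\epsilon Q$ is within $o(L^{-3})$ of $f_0$ in TV. Consequently,

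$$\mathrm{TV}(Q,f_b)\le\{b+o(L^{-3})\}/\epsilon\le1/\ell .$$

Draw each standard normal site from this mixture instead. With probability tending to one, at most $s_1$ sites use $Q$, so at least $h$ use $f_b$. Thus (19) applies with $\delta=1/\ell$, and $B/4\ge L^{-\varepsilon}r^*$. ∎

### B.5. Proof of Theorem 4(a)

We may take $\Delta=(1+\varepsilon)\Delta^*$. By Lemma 2, $\sum_{V^c}\Lambda_{\Delta_i}(\sqrt d)\le L^{1/2-c}$. So Section B.3 applies with $\rho=\sqrt d$ and $r=O(L^{-1/2})$.

**Type I points.** For $i\in V$ we have $M_i(\beta^*)=0$ and $\pi_i(\beta^*)=\pi_0$. Step 4 of Section B.3, applied to $b$ and $\beta^*$, gives $|b-\beta^*|\le\tilde r\le1$.

By (16), the common value of $\omega_i$ on $V$ is at least $1/2$. We may therefore restrict attention to centers for which some $c\in\mathcal K(\widehat c)$ has $\mathbf P\{T_i(c)\le(\sqrt d+3)^2\}\ge1/8$ for $i\in V$. This condition depends only on the $B_i$.

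Now use the radius $R^\circ$, and put $\delta=e^{-t^2/3}$. For $i\in V$, let $E_i$ be the event that $g_i<1$ for some $c\in\mathcal K(\widehat c)$ and some $b\in[\beta^*\pm1]$. Normal concentration, (11) and $\kappa=o(t)$ give $\mathbf P(E_i)\le\delta$. Likewise $1-q_{R^\circ}\le\delta$. By (13), only $O_P(L^{1/2-c})$ sites outside $V$ have $g_i>0$ anywhere in this range.

For $i\in V$, Anderson's inequality, (10) and (15) give $\mathbf Eg_i\le q_{R^\circ}+O(\delta t/\sqrt L)$. Apply Lemma 3 to $1-g_i=(1-g_i)\mathbf 1_{E_i}$. Uniformly in $(b,c)$,

$$e_{R^\circ}\le s+O_P\big(L^{1/2-c}+t\sqrt{\delta L}\big)=o_P(\sqrt L/t).$$

Next apply Lemma 3 to $(1-g_i)Z_i(b)/\sigma_i$, with $F_i=C(1+|Z_i(\beta^*)|)\mathbf 1_{E_i}$. Here $\mathbf EF_i^2\le C\sqrt\delta$. By (18), the sum of these variables over $V$ has mean $o(L|b-\beta^*|)$. Thus, uniformly,

$$\sum_i\frac{g_iZ_i(b)}{\sigma_i}=I_V(\widehat\beta-b)+o(L|b-\beta^*|)+o_P(\sqrt L).$$

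The right side of (5) is at most $(z+o_P(1))I_V^{1/2}$. Since $I_V\asymp L$ and $\widehat\beta-\beta^*=O_P(L^{-1/2})$, the claimed bound holds for all type I points.

**Type II points.** We show that Step 4 of the procedure rejects all of them. Suppose $(b,\widehat c)$ has type II and passes (6) with $y$. Let $\mathcal N\subset V^c$ be its near sites. Put $P_i=(\beta_i,\langle u,\mu_i\rangle)$, with common value $P^*$ on $V$.

All but $o_P(L)$ sites have both coordinates of $(X_i,\langle u,A_i\rangle)-P_i$ bounded by $t$. So (6) at $\tau=t$ shows that $\mathcal N'=\{i:\|P_i-(b,y)\|\le3t\}$ has at least $h-o(L)$ elements. We claim that

$$\|P^*-(b,y)\|\ge\Delta_{\rm riv}+\varepsilon\sqrt\ell/2 .\tag{20}$$

Let $x=\|\mu^*-\widehat c^\parallel\|$. Since $\mathcal N\neq\emptyset$, we have $(b-\beta^*)^2+x^2\ge(1-o(1))\Delta^2$. Also $\Delta\ge\Delta_{\rm riv}+\varepsilon\sqrt\ell$. This proves (20) if $x\le\bar\Delta/\sqrt t$.

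Otherwise, note that $\|\mu^*-\widehat c^{*\parallel}\|$ and $\|\mu_i-\widehat c^\parallel\|$, for $i\in\mathcal N$, are $O(\bar\Delta/t)=o(x)$. In particular $\widehat c\ne\widehat c^*$. Both centers have $\lambda^\perp=\lambda_0+o(x^2)$. By (10), for $i\in\mathcal N$, both

$$\|\mu^*-\widehat c\|^2-\|\mu^*-\widehat c^*\|^2\quad\text{and}\quad\|\mu_i-\widehat c^*\|^2-\|\mu_i-\widehat c\|^2$$

equal $(1+o(1))x^2$. So $\mu^*$ and $\mu_i$ lie on opposite sides of the hyperplane bisecting the centers. Each is at distance at least $x'/2$ from it, where

$$x'=(1-o(1))\,x^2/(x+2\sqrt{\lambda_0}).$$

If $D\le L$, then $x'\sim x$. If $D>L$, then $x'\gg\sqrt\ell$. In both cases $x'/2>3t$, and $y\in H(\widehat c)$ implies $\mathcal N'\subset V^c$. Since $k<h$, the sets $\mathcal N$ and $\mathcal N'$ intersect. Hence $|y-\langle u,\mu^*\rangle|\ge x'-3t$, which proves (20).

Take

$$\tau=\Big\lceil\sqrt{2\log_+(L/m^2)}+\varepsilon\sqrt\ell/8\Big\rceil,\qquad q=e^{-\tau^2/2},$$

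so that $Lq\le m^2L^{-c}$. By (20), a site of $V$ is counted in (6) only if its two-dimensional noise has norm at least $\sqrt{2\log(L/m)}+\varepsilon\sqrt\ell/4$. There are $o_P(m)$ such sites.

Cover the discs of radius $3t$ about the $P_i$ by a net of mesh $c_0L^{-2}$ with at most $L^6$ points. At a net point, Anderson's inequality shows that each site falls outside the window of radius $\tau+L^{-2}$ with probability at least $q-L^{-2}$. Apply the binomial lower tail bound and a union bound. With probability tending to one, uniformly in $(b,y)$, the number of counted sites in $V^c$ is at most

$$k(1-q)+L^{-1}+C\sqrt{Lq\ell}=k(1-q)+o(m).$$

The right side of (6) is $h(1-q)-o(m)$. Since $h-k=m$ and $q\to0$, the test fails. ∎

### B.6. Proofs of Theorems 4(b) and 5

We use two standard facts. First, if $H$ is the overlap of two independent uniform $j$-subsets of an $n$-set, then $\mathbf Ee^{xH}\le\exp\{j^2(e^x-1)/n\}$ for $x\ge0$. Second, by the local limit theorem, two binomial laws are $o(1)$ apart in TV if their variances diverge with ratio tending to one and their means differ by $o(1)$ standard deviations. Let $\mathrm{CI}'$ be a valid CI with oracle length.

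**Large surplus.** Suppose $s\ge c\sqrt L$ along a subsequence. Fix $V$, place the other sites at a fixed distant point, and draw $\beta^*$ uniformly from $[0,1]$. Let $G$ be $\sqrt v$ times the difference between the midpoint of $\mathrm{CI}'$ and $\bar X_V$. Set $G=0$ if $\mathrm{CI}'$ is empty or unbounded.

The posterior law of $\sqrt v(\beta^*-\bar X_V)$ tends to $N(0,1)$ in TV, in probability. Therefore

$$1-\alpha\le\mathbf E\{\Phi(G+z)-\Phi(G-z)\}+o(1),$$

which forces $G\to0$ in probability. For some deterministic sequence of values $\beta^*$, we thus have $\mathrm{CI}'\subset[\bar X_V\pm(z+o(1))/\sqrt v]$ with probability tending to one.

Now add one to $\beta_i$ on a uniform subset of $V$ of size $j=\min(s,\lceil\sqrt L\rceil)$. Assumption 1 still holds with the same target. The likelihood ratio of this mixture has second moment $\mathbf Ee^H=O(1)$, so the inclusion still holds with probability tending to one. But $\sqrt v(\bar X_V-\beta^*)$ is now $N(j/\sqrt v,1)$, with mean bounded away from zero. This contradicts $0$-validity, and proves Theorem 5(a) and the first case of Theorem 4(b).

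From now on $s=o(\sqrt L)$, so $k\asymp L$. Since $\mathcal G(s,\Delta)$ shrinks as $\Delta$ grows, we may take $\Delta$ equal to its stated upper bound.

**Leakage.** Suppose $\Delta\le(1-\varepsilon/2)\Delta_{\rm leak}$ along a subsequence, and put all $k$ sites at distance $\Delta$. Fix a small $a>0$. If $p(\rho)\le L^{-2a}$, then $r(\rho)\ge L^{-1/2+a}$. Otherwise $\rho\ge\sqrt d-1-2\sqrt{a\ell}$, and Lemma 2 gives

$$\Lambda_\Delta(\rho)\ge L^{-(1-\varepsilon/2)^2/2-O(\sqrt a)-o(1)}.$$

So $r^*\ge L^{-1/2+c}$, and Theorem 3(b) rules out oracle length.

**Rivals.** In the remaining case of Theorem 4(b), $\Delta=(1-\varepsilon)\Delta_{\rm riv}$ and $\Delta_{\rm riv}\ge(1+\varepsilon/2)\sqrt\ell$. Hence $m\le L^{1/2-c}$. Let $P_0=N(0,I)$, and let $P_1$ be its shift by $\Delta$ in the first coordinate. Put

$$\tau=(1-\varepsilon)\sqrt{2\log(L/m)},\qquad q=\Phi(\tau-\Delta),\qquad \pi=\phi(\tau)/(1+\Delta).$$

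Then $L\pi/m\to\infty$, $Lq/m^2\to\infty$ and $\pi\le1/\ell$. Let $Q=P_1(\,\cdot\mid y_1\le\tau)$. The monotone likelihood ratio and Mills' inequality give $P_0\ge\pi Q$. We can thus write

$$P_0=\pi Q+(1-\pi)Q_0,\qquad P_1=qQ+(1-q)Q_1 .$$

Compare two randomly permuted samples.

- The first has $v$ sites from $P_0$ and $k$ from $P_1$. It is a mixture over $\mathcal G(s,\Delta)$ with target $0$.
- The second has $h=k+m$ sites from $P_1$ and $v-m$ from $\pi'Q+(1-\pi')Q_0$, where $\pi'=(v\pi-m)/(v-m)\in[0,\pi]$. It is a mixture over $\mathcal P(1/\ell)$ with target $\Delta$.

Each law is determined in the same way by the numbers of draws from $Q_0$ and $Q_1$. Their laws are

$$\mathrm{Bin}(v,1-\pi)\otimes\mathrm{Bin}(k,1-q)\quad\text{and}\quad\mathrm{Bin}(v-m,1-\pi')\otimes\mathrm{Bin}(k+m,1-q),$$

which are $o(1)$ apart. Under the first sample, $\mathrm{CI}'$ therefore contains both $0$ and $\Delta$ with probability at least $1-2\alpha-o(1)$. This completes Theorem 4(b).

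For Theorem 5(c), take $\tau=\Delta/2$ and $\pi'=\pi$. All sites are then exactly normal. Both $L\pi/m^2$ and $Lq/m^2$ diverge, so the same argument applies.

**Theorem 5(b).** Let $N=\lceil4\ell\rceil$ and $K^2=N(d+N)/e^3$, so that $K\asymp\bar\Delta^2$. Choose $c_1$ so that $\varrho=\Delta/\sqrt K\le1/60$.

Interpolate at the $N+1$ Chebyshev extrema $x_j$ of $[\Delta^2,K]$. This gives coefficients $a_j$ with $f(0)=\sum a_jf(x_j)$ for all polynomials $f$ of degree at most $N$. The signs of the $a_j$ alternate, so evaluating at the Chebyshev polynomial gives

$$\sum|a_j|\le\Big(\frac{1+\varrho}{1-\varrho}\Big)^N\le L^{1/4}.$$

Separate the positive and negative coefficients and normalize. We obtain laws $\Pi_0$ on $[\Delta^2,K]$ and $\Pi_1$ on $[0,K]$ with the same first $N$ moments and $\Pi_1\{0\}\ge L^{-1/4}$.

Let $f_0$ and $f_1$ be the densities of $\xi+\sqrt xU$ with $x\sim\Pi_0$ and $x\sim\Pi_1$, and let $\varphi$ be the density of $\xi$. Use the series for $F$ in Lemma 2, with $j!\ge(j/e)^j$ and $(d/2)_j\ge\{(d+j)/(4e)\}^j$. This gives

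$$\int\frac{(f_0-f_1)^2}{\varphi}\le\sum_{j>N}\frac{K^{2j}}{4^jj!\,(d/2)_j}\le\sum_{j>N}e^{-j}\le L^{-4}.$$

Draw the $k$ non-majority sites from $f_0$, with $\theta^*=0$. This is a mixture over $\mathcal G(s,\Delta)$, and replacing $f_0$ by $f_1$ changes it by $o(1)$ in TV. After the replacement, with probability tending to one, $n'\ge h+j$ sites have parameter zero, where $j=\lceil cL^{3/4}\rceil$.

For $0\le b\le L^{-2/5}$, give these $n'$ sites first coordinate $b$, except on a uniform $j$-subset, where it is $b-n'b/j$. The target is now $b$. With $x=(n'b/j)^2=O(L^{-3/10})$, the likelihood ratio has second moment

$$\mathbf Ee^{x(H-j^2/n')}\le\exp\{(j^2/n')(e^x-1-x)\}=1+O(L^{-1/10}).$$

Thus (19) applies with $\delta=0$ and $B=L^{-2/5}$, which rules out oracle length. ∎
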